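# Why Tokenization Speeds Up Training: Effective Context as a Training Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Two lossless representations of a source can have the same optimal loss and still differ in how long a Transformer takes to reach it. Fesharaki, Rami and Tchamkerten (2026) observed this on Markov sources. They left open why tokenization accelerates convergence, and whether training finds the finite-context predictors that their theory constructs.

We prove that the representation changes the exponent of the training time. Let the window hold $n$ units, of which $w$ are needed to span the Markov order. From almost every initialization of a sufficiently large one-block Transformer, gradient descent on the output layer approaches the entropy rate in $O(n^{2(w-1)})$ steps. For block tokens and almost every source, this exponent is optimal at every depth if the hidden weights stay bounded. On an order-$k$ source, tokens of length $\ell$ thus replace $n^{2(k-1)}$ steps by $n^{2(k/\ell-1)}$.

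The advantage survives unrestricted feature learning. On an explicit source, gradient descent on all weights needs $\Omega(n^{k-1})$ steps without tokenization and $O(1)$ steps with it. When each model has the shortest sufficient window and only its output layer is trained, tokenization saves a factor exponential in $k$ on random sources. All the lower bounds come from one estimate: at any depth, smooth attention shrinks an interaction among $r$ recent positions by a factor of order $n^{-r}$.

## 1. Introduction

A tokenizer changes how much of a source fits in a context window. Fesharaki, Rami and Tchamkerten (2026) made this precise: if $w$ greedy tokens reliably span $w_s$ source symbols, some $w$-token predictor nearly matches the best $w_s$-symbol predictor.

This explains the benefit of tokenization when context is scarce. It predicts no benefit once both windows cover the memory of the source, since both optimal losses then equal the entropy rate. Yet in their experiments the tokenized models reached that common loss in fewer iterations. They list this as unexplained, and they note that their predictors are not shown to be realizable or learnable by a Transformer. We ask:

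> **When two representations allow the same loss, what determines how long training takes to reach it?**

We show that their notion of effective context also governs this question. Attention averages over the window, so each earlier position initially has weight about $1/n$. A rule that depends jointly on several positions pays this factor once for each of them. Symbols inside one token are combined by the embedding table and pay nothing. The number of tokens needed to span the source's memory therefore appears in the exponent of the training time.

Our contributions are the following.

- We bound interactions of every order in smooth causal Transformers of any depth (Theorem 3.1). On an explicit order-$k$ source, this forces a plateau of $\Omega(n^{k-1})$ steps even when all weights are trained (Theorem 3.2).
- We show that training attains the optimal $w$-context loss for every greedy tokenizer, in $O(n^{2(w-1)})$ steps and with a network whose size does not depend on $n$ (Theorem 4.1).
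- We prove a matching lower bound for block tokens and almost every Markov source when the hidden weights stay bounded (Theorem 4.3).
- We prove that the speed-up also holds for plain gradient descent on all weights (Theorem 4.4), and for the shortest sufficient windows, where it was first observed (Theorem 4.5).

### 1.1 Related Work

The closest theory of tokenization concerns achievable loss. Rajaraman et al. (2024) show that tokenization makes unigram predictors nearly optimal on Markov sources, and Fesharaki et al. (2026) treat general finite contexts. Gigant et al. (2026) and Lee et al. (2026) study the training gap between bytes and subwords empirically. We know of no earlier proof that tokenization lowers the exponent of a Transformer's training time at equal optimal loss.

Hahn (2020) proved that one input symbol changes the output of a soft-attention Transformer by $O(1/n)$, and Hahn and Rofin (2024) connected sensitivity to the loss landscape. Theorem 3.1 extends Hahn's estimate to interactions of all orders. Its proof treats attention as a function of a weighted set of particles, a view used by Sander et al. (2022). Expanding a smooth functional of an empirical measure goes back to von Mises (1947). Edelman et al. (2024) and Rende et al. (2024) observe that Transformers learn dependencies in increasing order, and Zucchet et al. (2025) relate attention plateaus to sequence length.

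High-order dependencies are known to slow down kernel methods (Ghorbani et al., 2021) and gradient methods (Barak et al., 2022; Abbe et al., 2023). The usual lower bounds hide the relevant coordinates or use a symmetry of the model. Here the relevant positions are known, and the model may single them out through its mask and positional encoding. The comparison with random labels in Theorem 3.2(b) follows Abbe and Sandon (2020). Our example source is of the kind studied by Rosenblatt and Slepian (1962).

## 2. Background

The source $Y$ is a stationary ergodic Markov process of order $k$ on a finite alphabet $\mathcal Y$. Tokenization gives a process $Z$ over $d$ tokens, of which we take a stationary ergodic version. Put
$$H_w=H(Z_{w+1}\mid Z_1^w),\qquad H_\infty=\lim_{w\to\infty}H_w .$$
These are the optimal losses per token with context $w$ and with unlimited context. Dividing by the mean token length $\alpha$ gives losses per source symbol.

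We call $Z$ *finite-state* if it is a function of a stationary irreducible finite Markov chain. Greedy parsing of $Y$ with a prefix-closed vocabulary gives such a process. The state is the current token, the last $k$ source symbols, and the next source symbol.

The simplest greedy tokenizer has all strings of length at most $\ell$ as its vocabulary. It emits *$\ell$-blocks*, so we take $d=|\mathcal Y|^\ell$. If $k=w\ell$, then $H_w=H_\infty$. The raw source is the case $\ell=1$.

### 2.1 Transformers

A model with window $n$ has a *body* $\phi(z_1^n)\in\mathbb R^m$ and a *readout* $U\in\mathbb R^{d\times m}$. Its loss is
$$L=\mathbb E\left[-\ln \operatorname{softmax}\big(U\phi(Z_1^n)\big)_{Z_{n+1}}\right].$$

A *standard Transformer* has fixed depth, width and number of heads. It uses causal softmax attention, residual connections, normalization with a positive stabilizer, and a real-analytic activation such as GELU or SiLU. Positions may be encoded by learned, sinusoidal or rotary embeddings, or by learned relative biases. Our lower bounds use only the following property.

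**Definition 2.1 (Regular body).** A body of depth $D$ starts from states $h_i^0$ that depend only on $(i,z_i)$, and computes
$$h_i^{l}=F^l_i\Big(h_i^{l-1},\ \frac1i\sum_{j\le i}G^l_{ij}(h_i^{l-1},h_j^{l-1})\Big),\qquad \phi=h_n^D .$$
The complexification of each space carries a norm. Pairs carry the maximum norm, and the norm on $\phi$ dominates the Euclidean norm.

The body is *$B$-regular*, for $B\ge1$, if each map extends holomorphically to the ball of radius $1/B$ around each of its base points, and is bounded by $B$ and $B$-Lipschitz on that ball. The base points of $F^l_i$ are the arguments it receives on some input. Those of $G^l_{ij}$ are all pairs of a possible state $h_i^{l-1}$ and a possible state $h_j^{l-1}$.

**Lemma 2.1.** Suppose all weights of a standard Transformer are at most $R$ in absolute value. Then its body is $B$-regular, with $B$ independent of $n$. The same holds for the first and second derivatives of $\phi$ along unit directions in weight space.

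The proof is in Appendix A.1.

### 2.2 Training

Let $\theta$ collect all weights, including $U$. Training starts from $U=0$, so $L(\theta_0)=\ln d$.

**Definition 2.2 (Descent).** For $0<\eta\le1$, a sequence $(\theta_t)$ is an *$\eta$-descent* if
$$\|\theta_{t+1}-\theta_t\|^2\le2\eta\,\big(L(\theta_t)-L(\theta_{t+1})\big)\quad\text{for all }t .$$

Gradient descent satisfies this when $\eta$ is at most the inverse of the local smoothness constant. It still does so when each weight has its own rate in $[0,\eta]$. By Cauchy–Schwarz, every $\eta$-descent satisfies
$$\|\theta_T-\theta_0\|^2\le 2\eta T\,\big(\ln d-L(\theta_T)\big).\tag{1}$$

*Readout training* means gradient descent on $U$ with the body fixed. The loss is then convex, and its gradient is $\sup\|\phi\|^2$-Lipschitz. For $\eta\le1/\sup\|\phi\|^2$, the standard bound for smooth convex minimization gives
$$L(U_T)\le L(U)+\frac{\|U\|^2}{2\eta T}\qquad\text{for every }U.\tag{2}$$

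**Notation.** Losses are in nats. Norms of weights are Euclidean. Except in Theorem 4.5, asymptotics are in $n$, with the source, the tokenizer and the network size fixed.

## 3. Why Are Small Units Slow to Learn?

We first measure how strongly a body can combine several positions. Fix an input $z$, a set $S$ of positions, and a replacement token for each $i\in S$. For $t\in\{0,1\}^S$, let $z^t$ be the input with the replacements made where $t_i=1$. The *interaction* on $S$ is
$$\Delta_S\phi=\sum_{t\in\{0,1\}^S}(-1)^{|t|}\phi(z^t).$$
It vanishes whenever $\phi$ is a sum of terms that each ignore some position of $S$.

**Theorem 3.1 (Interaction bound).** Let $\phi$ be a $B$-regular body of depth $D$, and put $\Lambda=16(2B^2)^D$. For every set $S$ of $r\ge1$ positions in $[n/2,\,n-1]$,
$$\|\Delta_S\phi\|\le B\Big(\frac{\Lambda r}{n}\Big)^{r}.$$

Depth changes the constant, but it does not change the power of $n$. The last position is excluded because it reaches the output through the residual stream.

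**Proof idea.** We place both candidate tokens at each position of $S$, with complex attention masses $1-t_i$ and $t_i$. The output stays holomorphic and bounded until $\sum_i|t_i|$ is of order $n$. Cauchy's estimate then gives a factor $O(r/n)$ for each position. The proof is in Appendix A.2.

**Example.** The *checksum source* has four symbols. Each symbol has a type, digit or check, and a sign $\pm1$. Types are independent fair coins. Signs are also fair coins, with one exception. A check that directly follows $k$ digits is *active*, and its sign equals the product of their signs with probability $(1+\beta)/2$, where $0<\beta<1$.

This source is Markov of order $k$, with positive transition probabilities. Its $\ell$-blocks have $H_\infty<\ln d$, so there is a fixed amount to learn. However, each check is informative only when all of its digits are combined.

**Theorem 3.2 (Plateau).** Let $k=w\ell$ with $w\ge2$. Train all weights of a standard Transformer on the $\ell$-blocks of the checksum source, from initial weights bounded by $R$ in absolute value. There are $c,C>0$ such that the following hold for all $n\ge2w$.

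**(a)** Every $\eta$-descent satisfies
$$L(\theta_t)\ge\ln d-Cn^{-(w-1)}\qquad\text{for all }t\le c\,n^{w-1}/\eta .$$

**(b)** Consider any optimizer that sees the data only through gradients of $L$ with independent $\mathcal N(0,\sigma_0^2I)$ noise. The same loss bound holds until some weight exceeds $R$ in absolute value. The probability that this happens within $T$ steps is at most
$$p_T+C\sqrt T\,n^{-(w-1)}/\sigma_0,$$
where $p_T$ is its probability when the target tokens are replaced by independent uniform ones.

Part (a) places no constraint on the weights during training. Part (b) allows momentum, Adam and weight decay. It says that for $o(\sigma_0^2n^{2(w-1)})$ steps, such an optimizer is essentially no more likely to leave the plateau region than it would be on random labels. The proof is in Appendix A.3.

**Implication for byte- and character-level models.** On raw symbols, the plateau lasts $\Omega(n^{k-1})$ steps. The obstacle lies in training. With enough heads and width, relative biases of size $O(\log n)$ let each head copy one of the last $k$ symbols, and an MLP can then compute the optimal prediction. A good solution thus exists at logarithmic distance from the initialization.

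## 4. When Does Tokenization Speed Up Training?

We now turn to what training can reach. We use one pre-norm block with clipped relative position biases, a simple form of the scheme in T5 (Raffel et al., 2020).

**Definition 4.1 (One-block Transformer).** Let $N(x)=x/\sqrt{1+\|x\|^2/m}$, and let $\sigma$ be real-analytic and not a polynomial. With token embeddings $E_a\in\mathbb R^m$ and heads indexed by $\nu$, set
$$A_{\nu j}\propto\exp\Big(\big\langle Q_\nu N(E_{z_n}),K_\nu N(E_{z_j})\big\rangle+\gamma_\nu\big(\min\{n-j,J\}\big)\Big),\qquad\sum_{j=1}^nA_{\nu j}=1,$$
$$y=E_{z_n}+\sum_{\nu,j}A_{\nu j}\,O_\nu V_\nu N(E_{z_j}),\qquad \phi=N\Big(y+W_2\,\sigma\big(W_1N(y)+b\big)\Big).$$
The block is *large enough for $w$* if $J\ge w$, it has at least $J+1$ heads of dimension at least $d$, and its residual and MLP widths are at least a constant $m_0(d,J,w)$ given in Appendix A.4.

**Theorem 4.1 (Training attains the finite-context optimum).** Let $Z$ be finite-state, and let the block be large enough for $w$. For Lebesgue-almost every initialization of the body and every $\varepsilon>0$, there is a constant $C$ with the following property. For all large $n$, readout training with step $\eta\le1/m$ satisfies
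$$L(U_T)\le H_w+\varepsilon\qquad\text{for all }T\ge Cn^{2(w-1)}/\eta .$$

In particular, this holds with probability one under Gaussian initialization of any scale.

**Proof idea.** Recent tokens affect the features at scale $1/n$. Fluctuations of the distant context affect them at the larger scale $n^{-1/2}$. We show that generic features can reproduce any Taylor polynomial of a fixed degree in these variables. A readout of norm $O(n^{w-1})$ can therefore cancel the fluctuations and amplify the required interaction. The proof is in Appendix A.4.

Theorem 4.3 of Fesharaki et al. (2026) states that if $w$ greedy tokens span fewer than $w_s$ symbols with probability at most $\delta$, then
$$H_w/\alpha\le H(Y_0\mid Y_{-w_s}^{-1})+\delta\ln d/\alpha.$$
Their existence result now becomes a training guarantee.

**Corollary 4.2.** For such a tokenizer, under the conditions of Theorem 4.1, $O(n^{2(w-1)}/\eta)$ steps reach a loss per source symbol of at most
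$$H(Y_0\mid Y_{-w_s}^{-1})+\delta\ln d/\alpha+\varepsilon .$$

The loss depends on the span $w_s$, while the exponent of the time depends only on the token count $w$. The next theorem shows that this exponent is exact.

**Theorem 4.3 (Training exponent).** Let $|\mathcal Y|\ge2$ and $k=w\ell$ with $w\ge2$. For Lebesgue-almost every order-$k$ transition kernel, there is $\varepsilon_0>0$ with the following property. Suppose an $\eta$-descent on $\ell$-blocks reaches $L(\theta_T)<H_\infty+\varepsilon_0$ with a $B$-regular body of depth $D$. Then, for $n\ge2w$,
$$T\ge c\,n^{2(w-1)}/\eta,$$
where $c>0$ depends only on the source, $\ell$, $B$ and $D$.

Consequently, for $0<\varepsilon<\varepsilon_0$, the training in Theorem 4.1 first comes within $\varepsilon$ of the entropy rate after
$$\Theta\big(n^{2(k/\ell-1)}/\eta\big)\quad\text{steps}.$$

The proof is in Appendix A.5.

**Interpretation.** The theorem holds almost surely under the Dirichlet priors used in Markov experiments. It allows the body to learn arbitrary features within a bounded set of weights. For $k=12$, tokens of length $1,2,3,4,6$ give exponents $22,10,6,4,2$, although all five representations have the same optimal loss per symbol. Tokenization takes roughly the $\ell$-th root of the training time. Giving the raw model a window $\ell$ times longer, so that the source spans match, changes only the constant.

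**Training every weight.** Theorems 3.2 and 4.1 already give a separation on the checksum source. For $\ell\ge2$, a token model that trains only its readout is asymptotically faster than a raw model that trains everything, because $2(k/\ell-1)<k-1$. There is also a separation in which both models use the same algorithm.

**Theorem 4.4 (Plain gradient descent).** Fix $k\ge2$, and take a one-block Transformer that is large enough for $w=1$ with $d=4^k$. For almost every initialization, and all sufficiently small $\beta$ and $\eta$, the following holds on the checksum source. For every $\varepsilon\in(0,1/2)$ and all large $n$, gradient descent on all weights with step $\eta$ comes within $\varepsilon$ of the entropy rate on $k$-blocks in
$$O\big(\eta^{-1}\log(1/\varepsilon)\big)\quad\text{steps},$$
independently of $n$. On raw symbols, for any standard Transformer with bounded initial weights and sufficiently small $\eta$, the same algorithm needs $\Omega(n^{k-1}/\eta)$ steps to lower the loss by any fixed amount.

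The proof is in Appendix A.6.

**Shortest sufficient windows.** The original observation compared windows that just cover the Markov order. We treat this case by letting $k$ grow.

A *balanced random source* has symbols $\pm1$ and satisfies
$$\mathbb E[Y_t\mid Y_{t-k}^{t-1}]=Y_{t-k}\,\vartheta(Y_{t-k+1}^{t-1}).$$
The $2^{k-1}$ values of $\vartheta$ are drawn independently from a fixed symmetric law on $(-1,1)$ that is not concentrated at $0$. A centered Beta law makes each row of the kernel Dirichlet. Blocks of $k$ symbols are uniformly distributed. By the law of large numbers, the entropy rate tends to a constant below $\ln2$.

The network must now grow with $k$, so we use an explicit wide block with random cosine features (Rahimi and Recht, 2007). It has independent uniform embeddings $E_{j,a}\in\{\pm1\}^m$ for each position and token, one head with zero scores, and independent uniform phases $b\in[0,2\pi)^m$:
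$$\phi(z_1^n)=m^{-1/2}\cos\Big(E_{n,z_n}+\frac1n\sum_{j=1}^nE_{j,z_j}+b\Big).\tag{3}$$
This body is $3$-regular for all $n$, $d$ and $m$. To see this, use the norm $\|\cdot\|_\infty$ on embeddings and $\sqrt m\|\cdot\|_\infty$ on the output.

**Theorem 4.5 (Exponential gain at matched context).** Let $k\to\infty$ through perfect squares, and fix $\varepsilon>0$. On a balanced random source, each of the following holds with probability tending to one.

**(a)** On raw symbols with window $k$, fix any $B$-regular body of depth $D$ and any width, independently of the source. Every $\eta$-descent on the readout needs at least $2^{(1+c)k}/\eta$ steps to reach loss $\ln2-\varepsilon$, where $c=1/(5\Lambda)$.

**(b)** On $\sqrt k$-blocks with window $\sqrt k$, use the body (3) with a suitable width $m=2^{k+O(\sqrt k\log k)}$. Readout training with $\eta=1$ comes within $\varepsilon$ of the entropy rate in $2^{k+O(\sqrt k\log k)}$ steps.

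Both models see exactly $k$ source symbols, and part (a) applies to the body (3) itself. The tokenized model learns in a number of steps nearly linear in the size of the transition table. The raw model loses an exponential factor. The proof is in Appendix A.7.

## 5. Open Questions and Limitations

For $w\ge2$, our upper bounds train only the readout. With unrestricted feature learning on the checksum source, we place the best exponent between $w-1$ and $2(w-1)$ but do not determine it. On a generic source, low-order correlations may guide attention to the right positions. We therefore do not expect Theorem 4.3 to hold without its condition on the body.

Regularity excludes ReLU, attention that is local from the start, and local convolutions or downsampling. The last two mechanisms combine nearby symbols without averaging over the window, and our results suggest why they help byte-level models.

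We analyze the population loss with a full window. Averaging the loss over all prefixes adds short contexts, where attention is less diluted, and may change the exponents. Theorem 4.5 uses a balanced variant of the Dirichlet source. All results are asymptotic, so they identify a mechanism for the observed speed-up without predicting the AdamW training curves at $k=12$.

## 6. Conclusion

Effective context controls the cost of training as well as the achievable loss. Smooth attention weakens an interaction by a factor of order $1/n$ for each earlier unit involved, and tokenization reduces the number of units. Gradient descent attains the finite-context guarantees for greedy tokenizers, and tokenization can lower the exponent of the training time even when it leaves the optimal loss unchanged.

## Appendix A. Proof of Theorems

### A.1 Proof of Lemma 2.1

Let $G_{ij}$ list, for each head, the pair $(e^{s_{ij}},e^{s_{ij}}v_j)$, where $s_{ij}$ is the attention score and $v_j$ the value. The map $F_i$ divides the two averages and performs the rest of the block.

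Attention outputs are convex combinations of values. By induction over layers, all states and scores therefore lie in compact sets independent of $n$. In particular, the averages of $e^{s_{ij}}$ are bounded away from zero.

Each $F_i$ and $G_{ij}$ is one of finitely many real-analytic functions of its arguments and of a fixed number of bounded parameters, namely weights and positional data. By compactness, these functions extend to a common complex neighborhood, with common bounds on their values and derivatives.

For a directional derivative in weight space, append the derivative of each state to that state. The chain rule gives a recursion of the same form, with analytic maps and bounded parameters. Doing this twice handles second derivatives. ∎

### A.2 Proof of Theorem 3.1

If $\Lambda r/n\ge2$, the trivial bound $2^rB$ suffices. Assume $\Lambda r/n<2$.

Place two particles at each $i\in S$. One carries the original token and has mass $1-t_i$. The other carries the replacement and has mass $t_i$. Here $t\in\mathbb C^S$. Every other position has one particle, of mass $1$. Write $\mu_t(p)$ for the mass of a particle $p$ and $j(p)$ for its position.

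Each particle starts from the embedding of its token. For $p$ at position $i$, define
$$a_p^l=\frac1i\Big[G^l_{ii}(h_p^{l-1},h_p^{l-1})+\sum_{p':\,j(p')<i}\mu_t(p')\,G^l_{i,j(p')}(h_p^{l-1},h_{p'}^{l-1})\Big],\qquad h_p^l=F_i^l(h_p^{l-1},a_p^l).$$
Let $\Phi(t)$ be the final state at position $n$.

For $t\in\{0,1\}^S$, the particles of mass one have exactly the states of the network on $z^t$. Hence $\Phi(t)=\phi(z^t)$. At $t=0$, causality shows that the replacement particle at $i$ has the states of position $i$ when only that token is replaced. All maps are therefore evaluated at base points when $t=0$.

Put
$$\tau=\frac1n\sum_{i\in S}|t_i|,\qquad \delta_l=\max_p\|h_p^l(t)-h_p^l(0)\|,$$
so that $\delta_0=0$. To compare $a_p^l(t)$ with $a_p^l(0)$, first change the states and then the masses. The first change costs at most $B\delta_{l-1}$, because the weights at $t=0$ are nonnegative and sum to one. The second affects only positions $i>n/2$, and costs at most $2Bn\tau/i\le4B\tau$. As long as all arguments remain in their balls,
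$$\|a_p^l(t)-a_p^l(0)\|\le B(\delta_{l-1}+4\tau),\qquad \delta_l\le B^2(\delta_{l-1}+4\tau).$$
It follows that $\delta_l+4\tau\le4\tau(2B^2)^l$.

If $\tau<8/\Lambda$, then for every $l\le D$,
$$B(\delta_{l-1}+4\tau)\le4B\tau(2B^2)^{D-1}<1/B .$$
By induction, all arguments do remain in their balls. Thus $\Phi$ is holomorphic and bounded by $B$ on the set $\sum_i|t_i|<8n/\Lambda$.

Set $\varrho=2n/(\Lambda r)>1$. This set contains the closed polydisc of radius $\varrho$ around each point of $[0,1]^S$, since $r(1+\varrho)<4n/\Lambda$. Cauchy's estimate gives
$$\|\Delta_S\phi\|=\Big\|\int_{[0,1]^S}\Big(\prod_{i\in S}\partial_{t_i}\Big)\Phi(t)\,dt\Big\|\le B\varrho^{-r}\le B\Big(\frac{\Lambda r}{n}\Big)^r.\qquad∎$$

### A.3 Proof of Theorem 3.2

Put $r=w-1$, and write $f=U\phi$ for the logits. Active checks are more than $k$ positions apart, so the next block contains at most one. The probability of a block $a$ after a context $z$ is therefore
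$$P(a\mid z)=\frac{1+\rho_a(z)}{d}.$$
Here $\rho_a(z)=0$ if $a$ contains no active check. Otherwise it is $\beta$ times the product of the signs of that check and its $k$ digits.

Let $L^\circ$ be the loss with independent uniform targets. Then
$$L=L^\circ-\frac1d\sum_a\mathbb E[\rho_af_a],\qquad L^\circ\ge\ln d.\tag{4}$$

Let $\mathcal D$ be the event that the last $(w-1)\ell+1$ symbols of the context are digits. An active check in the next block involves all of these symbols, so every $\rho_a$ vanishes outside $\mathcal D$. These symbols include the last symbol of each token in $S=\{n-w+1,\dots,n-1\}$.

On $\mathcal D$, flipping the sign of any of those $r$ symbols preserves the probability of the context, because no check follows it within the context. The flip also changes the sign of every $\rho_a$. Averaging over all $2^r$ choices of flips gives
$$\mathbb E[\rho_af_a]=2^{-r}\,\mathbb E[\rho_a\,\Delta_Sf_a].$$
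The same identity holds for directional derivatives of $f_a$ in weight space. By Lemma 2.1 and Theorem 3.1, on any set of uniformly bounded weights,
$$L\ge\ln d-Cn^{-r},\qquad\|\nabla L-\nabla L^\circ\|\le Cn^{-r}.\tag{5}$$

**(a)** Let $T$ be the first time at which $\|\theta_T-\theta_0\|>1$. If there is no such time, (5) holds throughout. Each step has length at most $\sqrt{2\ln d}$, so (5) applies up to and including time $T$. By (1),
$$1<2\eta TCn^{-r}.$$
Hence $T>n^r/(2C\eta)$, which proves (a).

**(b)** Stop the run when a weight first exceeds $R$ in absolute value. Before that time, (5) bounds the loss. It also shows that, given the same history, the true and random-label gradient observations have relative entropy at most $C^2n^{-2r}/(2\sigma_0^2)$. By the chain rule and Pinsker's inequality, the two stopped runs of length $T$ are within $C\sqrt T\,n^{-r}/\sigma_0$ in total variation. ∎

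### A.4 Proof of Theorem 4.1

In this proof, $\theta$ denotes the weights of the body.

**Step 1: finitely many variables.** Let $\pi$ be the law of one token, $\hat\pi$ the empirical law of the window, and $e_a$ the unit vector of token $a$. Put
$$\xi=\hat\pi-\pi,\qquad\zeta_i=\frac{e_{z_{n-i}}-\pi}{n}\quad(0\le i<J),\qquad x=(\xi,\zeta_0,\dots,\zeta_{J-1}).$$
The vector $x$ lies in $X$, the product of $J+1$ copies of the zero-sum subspace of $\mathbb R^d$.

Let $\omega_{\nu i}=e^{\gamma_\nu(i)-\gamma_\nu(J)}-1$ and $t=1/n$. The position biases of head $\nu$ alone induce the token distribution
$$\mu_\nu=\pi+\frac{\xi+\sum_i\omega_{\nu i}\zeta_i}{1+t\sum_i\omega_{\nu i}}.$$
The head's attention on token values is $\mu_\nu$, reweighted by the exponentiated content scores and normalized. Therefore
$$\phi=\Phi_\theta(z_n;x,t),$$
where, for each token $a$, the map $\Phi_\theta(a;x,t)$ is jointly analytic in $(\theta,x,t)$ near every point $(\theta,0,0)$.

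For a finite irreducible Markov chain, the Poisson equation writes a centered additive functional as a martingale with bounded increments plus a bounded term. Azuma's inequality then gives
$$\mathbb E\|x\|^{2w}=O(n^{-w}).\tag{6}$$

**Step 2: generic features produce every Taylor polynomial.** Let $\mathcal P$ be the space of $d$-tuples of polynomials on $X$ of degree less than $2w$. Set $m_0=\max\{\dim\mathcal P,(J+2)d\}$. Define a linear map $\mathcal T_{\theta,t}:\mathbb R^m\to\mathcal P$ by sending $u$ to the Taylor polynomials at $x=0$ of the functions $\langle u,\Phi_\theta(a;x,t)\rangle$, one for each token $a$.

We claim that $\mathcal T_{\theta,0}$ is onto for almost every $\theta$. Its minors are analytic functions of $\theta$, and a nonzero analytic function vanishes only on a null set. It therefore suffices to find one $\theta$ for which the map is onto.

Reserve $J+2$ groups of $d$ coordinates. Let $E_a$ equal $e_a$ in the first group and zero elsewhere. Set all $Q_\nu=0$. Let $J+1$ of the heads copy the token, with the normalization undone, into one further group each. Set the remaining heads to zero. Give the first head $\omega=0$. For each $i<J$, give one head $\omega_{\nu i}=1$, with its other entries zero. At $t=0$,
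$$y=(e_a,\ \pi+\xi,\ \pi+\xi+\zeta_0,\ \dots,\ \pi+\xi+\zeta_{J-1},\ 0).$$

The map $N$ is a diffeomorphism onto an open ball. Hence the $d$ maps $x\mapsto N(y)$ are immersions, with distinct values at $x=0$. Every element of $\mathcal P$ therefore arises by composing these maps with some smooth function on $\mathbb R^m$.

For smooth nonpolynomial $\sigma$, the span of the functions $\sigma(\langle v,\cdot\rangle+b)$ is dense in $C^s$ on compact sets, for every $s$ (Pinkus, 1999, Theorem 4.1). Since $\mathcal P$ is finite-dimensional, we can choose $\dim\mathcal P$ neurons whose Taylor polynomials form a basis of $\mathcal P$.

Let $W_2$ write these neurons, multiplied by a scalar $\lambda$, into distinct coordinates. Before the last normalization, the Taylor coefficients of those coordinates form a square matrix $M_0+\lambda M_1$ with $M_1$ invertible. This matrix is invertible for some $\lambda$. For each $a$, the last normalization multiplies all coordinates by one nonvanishing analytic function, which acts invertibly on Taylor polynomials. This proves the claim.

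Fix any $\theta$ for which $\mathcal T_{\theta,0}$ is onto. By continuity, $\mathcal T_{\theta,1/n}$ has a right inverse of bounded norm for all large $n$.

**Step 3: a good readout.** Mix the optimal $w$-context predictor, with weight $e^{-\varepsilon/3}$, with the uniform distribution. The result has loss at most $H_w+\varepsilon/3$ and bounded log-probabilities $g_{a'}(z_{n-w+1}^n)$.

For each value of $z_n$, extend $g_{a'}$ multilinearly in the $w-1$ vectors
$$e_{z_{n-i}}=\pi+n\zeta_i,\qquad 1\le i<w.$$
This gives an element of $\mathcal P$ with coefficients $O(n^{w-1})$. Let row $a'$ of $U$ be its image under the right inverse. Then $\|U\|=O(n^{w-1})$.

Taylor's theorem gives
$$\|U\phi-g\|_\infty\le Cn^{w-1}\|x\|^{2w}$$
for $x$ in a fixed neighborhood of $0$. Outside that neighborhood the same bound holds with a larger $C$, because $\phi$ and $g$ are bounded. By (6), the expected error is $O(1/n)$.

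Cross-entropy is $2$-Lipschitz in the supremum norm of the logits. Hence $L(U)\le H_w+2\varepsilon/3$ for large $n$, and (2) completes the proof. ∎

### A.5 Proof of Theorem 4.3

Put $r=w-1$. Almost every kernel has all its entries at least some $p_{\min}>0$.

Fix values for the last $w$ tokens of the context. For each position in $S=\{n-w+1,\dots,n-1\}$, choose a replacement that changes only the token's last symbol. This gives $2^r$ recent contexts. Fix two blocks $a,a'$ that differ only in their last symbols $v,v'$. Then
$$\lambda(z):=\ln\frac{P(a\mid z)}{P(a'\mid z)}=\ln\frac{P(v\mid u)}{P(v'\mid u)},$$
where $u$ consists of the $k$ symbols before that last symbol.

The word $u$ contains all $r$ changed symbols. The $2^r$ contexts therefore use distinct rows of the kernel, and $\kappa:=|\Delta_S\lambda|$ is positive for almost every kernel.

The model's log-odds between $a$ and $a'$ are $\langle U_a-U_{a'},\phi\rangle$. Suppose that
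$$2\|U\|B(\Lambda r/n)^r\le\kappa/2.\tag{7}$$
By Theorem 3.1, their interaction on $S$ is then at most $\kappa/2$, whatever the older tokens are. So for every choice of the older tokens, the model's log-odds are wrong by at least $\kappa/2^{r+1}$ on one of the $2^r$ recent contexts.

The true probabilities are positive. By Pinsker's inequality, such an error forces a relative entropy of at least some $c_0>0$, which depends only on the source and $\ell$. Given the older tokens, each recent context has probability at least $p_{\min}^k$. Thus (7) implies
$$L\ge H_\infty+\varepsilon_0,\qquad\varepsilon_0:=c_0p_{\min}^k .$$

A smaller loss therefore requires $\|U\|\ge c'n^r$. By (1), $\|U_T\|^2\le2\eta T\ln d$, which proves the lower bound. The last assertion follows from Lemma 2.1 and Theorem 4.1, since $H_w=H_\infty$. ∎

### A.6 Proof of Theorem 4.4

By Lemma 2.1, the gradient and Hessian of $L$ are bounded within distance $2$ of the initialization, uniformly in $n$ and $\beta$. For small $\eta$, every gradient step taken from within distance $1$ therefore satisfies the descent inequality. The proof of Theorem 3.2(a) uses only such steps, so it gives the statement about raw symbols.

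Now consider $k$-blocks. They are uniformly distributed for every $\beta$. Indeed, a block contains at most one active check, and that check involves an independent fair sign outside the block. The map $\Phi$ of Appendix A.4 therefore does not depend on $\beta$.

Put $\psi_\theta(a)=\Phi_\theta(a;0,0)$. By Step 2 there, these $d$ vectors are linearly independent at almost every initialization. They remain uniformly so on a ball of some radius $r_0\le1$ around $\theta_0$. By (6), $\mathbb E\|\phi-\psi_\theta(Z_n)\|\to0$ uniformly on this ball.

Let $p_a$ be the true law of the next token after $a$, and let $q_a=\operatorname{softmax}(U\psi_\theta(a))$. Write $\mathcal E=L-H_\infty\ge0$. Uniformly on the ball,
$$\mathcal E=\frac1d\sum_a\mathrm{KL}(p_a\|q_a)+o(1),\qquad\nabla_UL=\frac1d\sum_a(q_a-p_a)\psi_\theta(a)^\top+o(1).$$
The entries of $q_a$ are bounded below, so $\mathrm{KL}(p_a\|q_a)=O(\|p_a-q_a\|^2)$. Linear independence now gives
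$$\mathcal E\le C\|\nabla L\|^2+o(1),$$
with $C$ and $r_0$ independent of $\beta$.

Take $n$ large. While the iterate is in the ball and $\mathcal E_t>\varepsilon$, we have $\mathcal E_t\le2C\|\nabla L(\theta_t)\|^2$. The descent inequality then gives $\mathcal E_{t+1}\le(1-\eta/4C)\,\mathcal E_t$, and also
$$\|\theta_{t+1}-\theta_t\|\le\frac{2(\mathcal E_t-\mathcal E_{t+1})}{\|\nabla L(\theta_t)\|}\le4\sqrt{2C}\,\big(\sqrt{\mathcal E_t}-\sqrt{\mathcal E_{t+1}}\big).$$

Since $|\rho_a|\le\beta$ in Appendix A.3, we have $\mathcal E_0\le\beta^2$. The total path length is thus at most $4\sqrt{2C}\,\beta$, which is less than $r_0$ for small $\beta$. The iterates stay in the ball, and $\mathcal E_t$ falls geometrically until it reaches $\varepsilon$. ∎

### A.7 Proof of Theorem 4.5

**(a)** The context $x$ is uniform on $\{\pm1\}^k$. Expand the body in Walsh characters, $\phi=\sum_I\hat\phi(I)\chi_I$. Let $\mathcal A=\{\lceil k/2\rceil,\dots,k-1\}$. Call $I$ *high* if $|I\cap\mathcal A|\ge|\mathcal A|/4$, and *low* otherwise. By Hoeffding's inequality, the low sets form a fraction at most $\delta=e^{-|\mathcal A|/8}$ of all sets.

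Put $r=\lfloor k/(2\Lambda)\rfloor$, which lies between $1$ and $|\mathcal A|/8$ for large $k$. For every $r$-subset $S$ of $\mathcal A$, Parseval's identity and Theorem 3.1 give
$$4^r\sum_{I\supseteq S}\|\hat\phi(I)\|^2=\mathbb E\|\Delta_S\phi\|^2\le B^24^{-r}.$$
A uniformly random $S$ lies inside a given high set with probability at least $8^{-r}$. Averaging over $S$ yields
$$\mathbb E\|\phi_{\rm high}\|^2\le B^22^{-r}.\tag{8}$$

Let $\rho(x)=x_1\vartheta(x_2^k)$ be the conditional mean of the next symbol. Each row of the projection onto the low characters has squared norm at most $\delta$. So $\rho_{\rm low}(x)$ is a linear combination of the independent values of $\vartheta$, with squared coefficients summing to at most $2\delta$. Hoeffding's inequality and a union bound give
$$\Pr\big[\|\rho_{\rm low}\|_\infty>\delta^{1/4}\big]\le2^{k+1}\exp(-\delta^{-1/2}/4)\to0 .$$

By independence of the values of $\vartheta$ and by (8),
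$$\mathbb E_\vartheta\big\|\mathbb E_x[\rho\,\phi_{\rm high}]\big\|^2\le2^{1-k}B^22^{-r}.$$
By Markov's inequality, this squared norm is at most $2^{-k-r/2}$ with probability tending to one.

Write the model's log-odds as $2f$, where $f=\langle u,\phi\rangle$ and $\|u\|\le\|U\|$. Then
$$\ln2-L=\mathbb E[\rho_{\rm low}f-\ln\cosh f]+\big\langle u,\mathbb E[\rho\,\phi_{\rm high}]\big\rangle .$$
For $|v|\le1$ and all real $f$, we have $vf-\ln\cosh f\le v^2$. By (1), $\|u\|^2\le2\eta T$. With probability tending to one, therefore,
$$\ln2-L(\theta_T)\le\delta^{1/2}+\sqrt{2\eta T\,2^{-k-r/2}} .$$
This tends to zero when $\eta T\le2^{k+k/(5\Lambda)}$.

**(b)** Here $n=w=\ell=\sqrt k$ and $d=2^{\ell}$, so $H_w=H_\infty$. As in Appendix A.4, choose logits $g_a(z)$ with loss at most $H_\infty+\varepsilon/3$ and $\|g\|_\infty=O(\sqrt k)$.

In (3), position $j$ has coefficient $c_j=1/w$ for $j<w$, and $c_w=1+1/w$. Put
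$$\lambda=\prod_{j=1}^w\sin c_j\ge(2w)^{-w}.$$

Consider one coordinate of (3), with signs $s_{j,a}$ and phase $b$. The variables $\chi_{z'}=\prod_js_{j,z'_j}$, indexed by contexts $z'$, are orthonormal. Independence of the signs gives
$$\mathbb E\Big[\chi_{z'}\cos\Big(b+\sum_jc_js_{j,z_j}\Big)\,\Big|\,b\Big]=\mathbf 1\{z=z'\}\,\lambda\cos(b+w\pi/2).$$
Define
$$u_a=\frac2\lambda\cos(b+w\pi/2)\sum_{z'}g_a(z')\chi_{z'} .$$
Then $\mathbb E\big[u_a\cos(b+\sum_jc_js_{j,z_j})\big]=g_a(z)$, and
$$\sum_a\mathbb Eu_a^2\le M:=2\lambda^{-2}d^{w+1}\|g\|_\infty^2\le2^{k+O(\sqrt k\log k)} .$$

Let column $i$ of $U$ be $m^{-1/2}(u_a)_a$, computed from coordinate $i$. The coordinates are independent, so over the initialization,
$$\mathbb E\|U\|^2\le M,\qquad\mathbb E\|U\phi(z)-g(z)\|^2\le M/m\quad\text{for every }z .$$

Take $m\ge kM$. By Markov's inequality, with probability tending to one, $\|U\|^2\le kM$ and $L(U)\le H_\infty+2\varepsilon/3$. Since $\|\phi\|\le1$, inequality (2) applies with $\eta=1$. It gives $L(U_T)\le H_\infty+\varepsilon$ for all $T\ge3kM/(2\varepsilon)$. ∎
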